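# THE BLACK BOX COMPLEXITY OF SET COVERING AND INTEGER COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the covering problem $\min\{fy\colon Ay\ge b,\ y\in\{0,1\}^n\}$ when its $m$ rows are visible only through the submodular function used by the greedy algorithm, and only evaluations of this function are counted. For set covering and fixed $\alpha\ge1$, $\varepsilon>0$, a randomised algorithm comes within a factor $\alpha$ of the optimum with $O(n^2m^{1/\lfloor\alpha\rfloor})$ evaluations, and $\Omega(m^{1/\lfloor\alpha\rfloor})$ are necessary even when $n\le m^\varepsilon$. If $m\le 2^n$ and $T\ge cn^5$, where $c$ is an absolute constant, the best factor obtainable from $T$ evaluations is $\Theta(1+\log m/\log T)$, with or without randomisation.

For general nonnegative integer data with $\sum_i b_i\le p$, and fixed $q\ge2$, the best factor obtainable from $O(n^q)$ evaluations is $\Theta(\min\{m,\log p\})$, with constants depending on $q$. These results answer a question of Wolsey for both classes.

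## 1. Introduction

The integer covering problem

$$(C)\qquad Z=\min\Big\{\sum_{j=1}^n f_jy_j\colon\ \sum_{j=1}^n a_{ij}y_j\ge b_i\quad i=1,\dots,m,\quad y_j\in\{0,1\}\Big\}$$

has integer data $a_{ij}\ge0$, $b_i>0$ and costs $f_j>0$. We assume that it is feasible. It is a *set covering problem* if all $b_i=1$ and $a_{ij}\in\{0,1\}$. With $N=\{1,\dots,n\}$ and

$$z(S)=\sum_{i=1}^m\min\Big\{\sum_{j\in S}a_{ij},\,b_i\Big\},$$

a set $S\subseteq N$ is feasible exactly when $z(S)=z(N)$. The greedy algorithm uses only $O(n^2)$ values of $z$, and its solution costs at most $(1+\log z(N))Z$, see Dobson [6] and Wolsey [12]. Logarithms are natural.

Wolsey [12, Section 3] asked what can be guaranteed from a given number of values of $z$. A *black box algorithm* knows $n$ and the costs, obtains values $z(S)$ by *calls*, and may compute without limit between calls. It has *performance measure* $\alpha$ on a class if it returns a feasible set of cost at most $\alpha Z$ on each problem of the class. A randomised algorithm must do so with probability at least $2/3$.

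Wolsey proved that polynomially many calls give no constant performance measure for set covering with duplicate rows. To exclude measures below $\tau$ with $o(n^r)$ calls, his construction uses at least $\binom n{\tau r-1}$ distinct rows. For large $r$ it therefore forces at most about $m^{1/\tau}$ calls. On the positive side, Chakrabarty and Huang [3] recover the whole set covering matrix, and hence an optimal solution, with $O(mn)$ calls. Trade-offs are known in other models. With direct access to the row and column lists, Indyk et al. [7] give upper and lower bounds in which the number of rows has exponents $1/(\alpha-1)$ and $1/(2\alpha)$. Assadi [1] obtains the exponent $1/\alpha$ for the memory of streaming algorithms.

Our main result is that the black box exponent for randomised algorithms is exactly $1/\lfloor\alpha\rfloor$. Thus, up to a factor $O(n^2)$, a guarantee of $1.99$ takes $m$ calls, while a guarantee of $2$ takes $\sqrt m$. The lower bound needs no duplicate rows. We also determine the best performance measure for any budget of at least $cn^5$ calls, up to a constant factor, for deterministic algorithms as well. In particular, when $m\ge n$, polynomially many calls improve on the greedy bound by a factor of order $\log n$. Such an improvement is impossible in polynomial *time* unless P = NP [5].

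General coefficients change the answer. When the matrix is given, (C) can be approximated within $O(\log m)$ in polynomial time, see Kolliopoulos and Young [8]. We show that for each fixed $q\ge2$ the best guarantee in terms of $m$ from $O(n^q)$ calls is $\Theta(m)$. In terms of $z(N)$, the greedy bound is then optimal up to a factor depending on $q$. There are even problems of polynomial encoding length on which a performance measure $o(\sqrt n)$ requires $2^{\Omega(\sqrt n)}$ calls.

Section 2 contains the lower bound construction and the algorithms for set covering. Section 3 treats integer covering, and shows that randomisation is essential when only the number of distinct rows is bounded.

## 2. Hidden covers and the elimination algorithm

Write $f(S)=\sum_{j\in S}f_j$ and $u(S)=z(N)-z(S)$. In a set covering problem we identify row $i$ with the set $\{j\colon a_{ij}=1\}$. Then $u(S)$ is the number of rows disjoint from $S$.

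We begin with the hidden set argument of [11, 12]. Let $z_0$ be any set function on $N$. Let $P_R$ be unit cost problems with functions $z_R$, indexed by a random $R$. Say that $S$ *exposes* $R$ if $z_R(S)\ne z_0(S)$.

**Proposition 1.** *Suppose that each fixed $S$ exposes $R$ with probability at most $\eta$, and that every feasible set of $P_R$ within a factor $\alpha$ of the optimum exposes $R$. If an algorithm, possibly randomised, makes at most $T$ calls and has performance measure $\alpha$ on the problems $P_R$, then $(T+1)\eta\ge2/3$.*

**Proof.** Fix the random choices of the algorithm and answer its calls, up to $T$ of them, by $z_0$. The calls and the output form at most $T+1$ sets, which do not depend on $R$. If none exposes $R$, then the run on $P_R$ is the same and it fails. So the probability of success, averaged over $R$, is at most $(T+1)\eta$. ∎

The next construction hides a cover by exchanging even and odd subsets. This device is familiar from the study of inclusion–exclusion, compare [9].

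**Proposition 2.** *Let $1\le s<w$ and $1\le t\le k$ be integers. There are unit cost set covering problems $P_0$ and $P_R$, with $R$ a random set of $k$ columns, as follows.*

a) *All have $kw$ columns and the same number of rows, at most $\binom kt(ew/s)^{st}$. No row is repeated.*

b) *$R$ is a cover of $P_R$, while every cover of $P_0$ has at least $(s+1)(k-t+1)$ elements.*

c) *If $z_0$ is the function of $P_0$, each $S$ exposes $R$ with probability at most $\eta=\binom kt(s/w)^t$.*

*Hence Proposition 1 applies whenever $\alpha<(s+1)(k-t+1)/k$.*

**Proof.** Divide $N$ into blocks $N_1,\dots,N_k$ of size $w$. Let $R$ contain one element of each block, chosen uniformly and independently. For a set $V$ of $t$ block indices put $N_V=\bigcup_{v\in V}N_v$, $R_V=R\cap N_V$ and

$$\mathscr L_V=\{L\subseteq N_V\colon\ |L\cap N_v|\le s\ \text{ for all } v\in V\}.$$

To $L\in\mathscr L_V$ associate the row $N_V\setminus L$. It is disjoint from $S$ exactly when $S\cap N_V\subseteq L$. As $w>s$, the row meets precisely the blocks indexed by $V$. It is therefore nonempty and determines $V$ and $L$.

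Call $L$ *even* if $st-|L|$ is even, and *odd* otherwise. The rows of $P_0$ are those of the even members of $\mathscr L_V$, for all $V$.

For each $V$ and each even $M\in\mathscr L_V$ containing $R_V$, consider the interval

$$I_M=\{L\colon\ M\setminus R_V\subseteq L\subseteq M\}\subseteq\mathscr L_V .$$

For fixed $V$ these intervals are disjoint, since $L\in I_M$ implies $M=L\cup R_V$. We obtain $P_R$ from $P_0$ by replacing, in every interval, the rows of the even members by those of the odd members.

a) Each interval has $2^{t-1}$ members of either parity, and $|\mathscr L_V|=\big(\sum_{i\le s}\binom wi\big)^t\le(ew/s)^{st}$.

b) A row disjoint from $R$ comes from some $L\supseteq R_V$. If $L$ is even, it is the top of an interval, and its row has been removed. If $L$ is odd, it lies in no interval, because only the top of an interval contains $R_V$. So its row has not been added. Thus $R$ covers $P_R$.

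If $|S|<(s+1)(k-t+1)$, then $t$ of the blocks, indexed by $V$ say, each contain at most $s$ elements of $S$. Extend $S\cap N_V$ to a set $L\in\mathscr L_V$ of size $st$. This set is even, so $S$ does not cover $P_0$.

c) If $S\cap N_V\not\subseteq M$, no member of $I_M$ contains $S\cap N_V$. Otherwise the members containing it are the sets $M\setminus J$ with $J\subseteq R_V\setminus S$. Half of these are even, unless $R_V\subseteq S$. So $S$ can expose $R$ only if $R_V\subseteq S\cap N_V\in\mathscr L_V$ for some $V$. For each $V$ this has probability at most $(s/w)^t$.

Finally, let $\alpha<(s+1)(k-t+1)/k$. A cover of $P_R$ within a factor $\alpha$ of the optimum has at most $\alpha k$ elements. It is not a cover of $P_0$, so it exposes $R$. ∎

We turn to the upper bound. The following algorithm keeps a family $\mathscr V$ of candidate solutions and tries to discard a fixed fraction of them at a time, as in the halving method of learning theory [10, 2]. For $s=1$ it is a variant of the row generation method for implicit hitting sets [4]. The gain for larger $s$ comes from testing the union of $s$ candidates.

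**The Elimination Algorithm, with integer parameter $s\ge1$**

Call $z(N)$. Set $X=N$, and let $\mathscr V$ consist of all subsets of $N$.

*Iteration.* Let $\mathscr W$ consist of the $\lceil|\mathscr V|/2\rceil$ cheapest members of $\mathscr V$, and let $\mu$ be the largest cost in $\mathscr W$. Perform a *test*, to be specified below, which has one of two outcomes.

(A) It finds a feasible union $S$ of at most $s$ members of $\mathscr W$. Replace $X$ by $S$ if $S$ is cheaper, and delete from $\mathscr V$ all sets of cost at least $\mu$.

(B) It finds an infeasible set $U$. Delete from $\mathscr V$ all subsets of $U$.

If $\mathscr V=\emptyset$, return $X$. Otherwise repeat.

A feasible set $R$ can be deleted only in case (A), and from then on $f(X)\le s\mu\le sf(R)$. The output therefore costs at most $sZ$.

Let $\pi(U)$ be the fraction of the members of $\mathscr W$ that are subsets of $U$. For $0<\delta\le1$, call a test *$\delta$-good* if it has outcome (A), or outcome (B) with $\pi(U)\ge\delta$. Such a test multiplies $|\mathscr V|$ by at most $1-\delta/2$. As $2^ne^{-n}<1$,

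$$\text{the algorithm stops after at most }\lceil 2n/\delta\rceil\text{ tests that are }\delta\text{-good.}\tag{1}$$

**Theorem 1.** *Let $\alpha\ge1$ and $s=\lfloor\alpha\rfloor$. For set covering problems the following hold.*

i) *A randomised black box algorithm always finds a cover of cost at most $sZ$, using $O(n^2m^{1/s})$ calls in expectation when there are at most $m$ distinct rows.*

ii) *A deterministic black box algorithm finds such a cover with $O(n^4m^{3/s})$ calls when there are at most $m$ rows, duplicates included.*

iii) *For fixed $\alpha$ and $\varepsilon>0$, and all large $m$, every randomised algorithm with performance measure $\alpha$ needs $\Omega(m^{1/s})$ calls. This holds on unit cost problems with at most $m$ rows, all distinct, and at most $m^\varepsilon$ columns.*

*The constants in* i) *and* ii) *are absolute, and that in* iii) *depends on $\alpha$ and $\varepsilon$.*

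Part ii) rests on the following test, which uses the numerical values of $z$ to locate a row missed by many candidates.

**Proposition 3.** *For a set covering problem with $m=z(N)$ rows, let $\delta=m^{-1/s}$. A $(\delta/6)$-good test can be performed deterministically with $O(n^3/\delta^2)$ calls.*

**Proof.** Put $K=\lceil n/\delta\rceil$. There is a list $R_1,\dots,R_K$ of members of $\mathscr W$, with repetitions allowed, such that for all $U\subseteq N$

$$|\{i\colon R_i\subseteq U\}|\ge\delta K\quad\text{implies}\quad\pi(U)\ge\delta/6.\tag{2}$$

Indeed, let $h=\lceil\delta K\rceil\ge n$. For a list drawn uniformly and independently, a given $U$ violates (2) with probability at most $\binom Kh(\delta/6)^h\le(e/6)^h<2^{-n}$. So a suitable list exists, and it can be found by enumeration without calls.

Start with $S=\emptyset$. While some $i$ satisfies $u(S\cup R_i)<\delta u(S)$, replace $S$ by $S\cup R_i$. After $s$ replacements $u(S)<m\delta^s=1$, so there are at most $s$ of them. If we reach $u(S)=0$, we have outcome (A).

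Otherwise we reach a set $S$ with $u(S)>0$ and $\Phi(S)\ge\delta$, where

$$\Gamma(S)=\frac1K\sum_{i=1}^Ku(S\cup R_i),\qquad \Phi(S)=\frac{\Gamma(S)}{u(S)}.$$

For a row $E$, let $g_E$ be the fraction of indices $i$ with $R_i\cap E=\emptyset$. Summing over the rows disjoint from $S$, with multiplicity, we have $\Gamma(S)=\sum_Eg_E$. The Cauchy–Schwarz inequality gives

$$\frac1K\sum_{i=1}^K\Gamma(S\cup R_i)=\sum_Eg_E^2\ge\frac{\Gamma(S)^2}{u(S)}=\Phi(S)\Gamma(S).$$

Consequently

$$\sum_{i=1}^K\big[\Gamma(S\cup R_i)-\Phi(S)\,u(S\cup R_i)\big]\ge0.$$

The $i$th term vanishes if $u(S\cup R_i)$ equals $0$ or $u(S)$. So if there are indices with $0<u(S\cup R_i)<u(S)$, one of them satisfies $\Phi(S\cup R_i)\ge\Phi(S)$. We find it with $O(K^2)$ calls, replace $S$ by $S\cup R_i$, and continue.

At the end $u(S)>0$, $\Phi(S)\ge\delta$, and every $u(S\cup R_i)$ equals $0$ or $u(S)$. The second value occurs for $K\Phi(S)\ge\delta K$ indices. Let $U$ be the union of $S$ and the corresponding sets $R_i$. Then $u(U)=u(S)>0$, and $\pi(U)\ge\delta/6$ by (2). This is outcome (B).

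Every replacement enlarges $S$, so the total number of calls is $O(nK^2)$. ∎

**Proof of Theorem 1.** i) Use the following test. Draw $s$ members of $\mathscr W$ uniformly and independently, and let $S$ be their union. If $S$ is feasible, we have outcome (A). Otherwise extend $S$ to a maximal infeasible set $U$, by trying each remaining element once. The test takes at most $n+1$ calls.

A maximal infeasible set is the complement of a row, so there are at most $m$ of them. A given one, $U$, contains $S$ with probability $\pi(U)^s$. Put $\delta=(2m)^{-1/s}$. The probability that $S$ lies in some maximal infeasible set with $\pi(U)<\delta$ is at most $m\delta^s=1/2$.

Thus, whatever the earlier history, the test is $\delta$-good with probability at least $1/2$. By (1), the expected number of tests is at most $2\lceil2n/\delta\rceil=O(nm^{1/s})$.

ii) Combine (1) with Proposition 3.

iii) Fix an integer $t>1/\varepsilon$. As $\alpha<s+1$, we can fix $k\ge t$ with $(s+1)(k-t+1)/k>\alpha$. Let $w$ be the largest integer with $\binom kt(ew/s)^{st}\le m$. Then $w=\Theta(m^{1/(st)})$, so $w>s$ and $kw\le m^\varepsilon$ for large $m$. Propositions 1 and 2 give $T+1\ge 2/(3\eta)=\Omega(w^t)=\Omega(m^{1/s})$. ∎

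**Corollary 1.** *Consider algorithms making at most $T$ calls on set covering problems with $n$ columns and at most $m$ rows, duplicates included, where $2\le m\le2^n$.*

a) *There is an absolute constant $c$ such that for $T\ge cn^5$ the best performance measure is $\Theta(1+\log m/\log T)$, both for deterministic and for randomised algorithms.*

b) *If $n\to\infty$ with $\log n=o(\log T)$, $\log T=o(\log m)$ and $\log m=o(n)$, the best performance measure of a randomised algorithm is $(1+o(1))\log m/\log T$.*

**Proof.** For the upper bound in a), use Theorem 1 ii) with $s=\lceil15\log m/\log T\rceil$. It takes $O(n^4T^{1/5})$ calls, which is at most $T$ if $c$ is large. For that in b), use Theorem 1 i) with $s=\lceil\log m/\log(T/(Cn^2))\rceil$, where $C$ is a large constant, and apply Markov's inequality.

For the lower bounds, fix integers $\beta\ge2$ and $\gamma\ge2e\beta$. In Proposition 2 take

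$$t=\left\lceil\frac{\log(2T+2)}{\log(\gamma/(e\beta))}\right\rceil,\qquad s=\left\lfloor\frac{\log m}{t\log(e^2\beta\gamma)}\right\rfloor,\qquad k=\beta t,\qquad w=\gamma s.$$

Suppose that $s\ge1$. As $\binom kt\le(e\beta)^t$, there are at most $(e^2\beta\gamma)^{st}\le m$ rows, and $\eta\le(e\beta/\gamma)^t\le1/(2T+2)$. There are at most $\beta\gamma\log m$ columns. Provided $\beta\gamma\log m\le n$, we add zero columns to reach $n$. Proposition 1 then shows that every performance measure is at least

$$\Big(1-\frac1\beta\Big)(s+1)\ge\Big(1-\frac1\beta\Big)\frac{\log m}{t\log(e^2\beta\gamma)}.$$

When $s=0$ this bound is trivial.

For a), take $\beta=2$ and $\gamma=11$, and use $m^{1/22}$ in place of $m$, so that the proviso holds. For b), the proviso holds for large $n$, and the bound is asymptotic to

$$\Big(1-\frac1\beta\Big)\frac{\log(\gamma/(e\beta))}{\log(e^2\beta\gamma)}\cdot\frac{\log m}{\log T}.$$

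The coefficient is arbitrarily close to $1$ if we choose first $\beta$ and then $\gamma$ large. ∎

The randomised test asks only whether sets are feasible. Theorem 1 i) therefore holds for every submodular set covering problem, with $m$ the number of maximal infeasible sets.

## 3. Integer covering and further results

For a general problem (C), a single row may give rise to exponentially many maximal infeasible sets. A guarantee in terms of $m$ comes instead from the inequalities of [12, Proposition 2]. With $\varrho_j(S)=z(S\cup\{j\})-z(S)$, they state that every feasible set $Y$ satisfies

$$\sum_{j\in Y\setminus S}\varrho_j(S)\ge u(S)\qquad\text{for all }S\subseteq N.\tag{3}$$

**A Knapsack Heuristic for (C)**

Set $S=\emptyset$.

*Iteration.* Find a cheapest $J\subseteq N\setminus S$ with $\sum_{j\in J}\varrho_j(S)\ge u(S)$, and replace $S$ by $S\cup J$.

If $u(S)=0$, return $S$. Otherwise repeat.

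**Theorem 2.** i) *The knapsack heuristic has performance measure $m$ and makes $O(n\min\{m,n\})$ calls.*

ii) *Let $2\le r<B\le n$ be integers. Consider the unit cost problems* (C) *with $n$ columns, at most $2rB$ rows and $z(N)\le(2r)^{2B}$. Every randomised algorithm with performance measure less than $B/r$ on these problems needs at least $\frac23(n/B)^r-1$ calls.*

For ii) we use the same feasible sets as in [12, Theorem 3]. The task is to describe them by few rows whose total shortfall reveals nothing about the hidden set.

**Proposition 4.** *Let $2\le r<B\le n$. There are positive integers $c_0,\dots,c_{B-1}$, with $c_0\le(2r)^{2B}$, such that for every $R\subseteq N$ of size $r$ some problem* (C) *with at most $2rB$ rows satisfies*

$$u(S)=\begin{cases}c_{|S|}&\text{if }|S|<B\text{ and }R\not\subseteq S,\\0&\text{otherwise.}\end{cases}$$

**Proof.** For $h=B-1,B-2,\dots,0$ define

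$$\kappa_h=\sum_{g=h+1}^{B-1}c_g\big[r(2(g-h)-1)+1\big],\qquad c_h=r\kappa_h+1.$$

Let $C=4r^2\ge16$. We claim that $c_h\le C^{B-1-h}$. We have $c_{B-1}=1$, and for smaller $h$ induction gives

$$c_h\le1+2r^2\sum_{d\ge1}d\,C^{B-1-h-d}\le C^{B-1-h}\Big[\frac1C+\frac{C^2}{2(C-1)^2}\Big]\le C^{B-1-h}.$$

Write $R=\{j_1,\dots,j_r\}$. For $0\le h<B$ and $1\le l\le r$, consider these affine functions of $y$:

$$\sigma=\sum_{j\in N}y_j,\qquad x_l=1-y_{j_l},\qquad x=\sum_{l=1}^rx_l,\qquad\lambda_{hl}=c_h\sum_{i<l}x_i+\kappa_hx,$$

$$F_{hl}=rc_h(h-\sigma)+c_h-\lambda_{hl},\qquad G_{hl}=rc_h(h-\sigma-1)+\lambda_{hl}.$$

On $\{0,1\}^n$ we have $0\le\lambda_{hl}\le(r-1)c_h+r\kappa_h<rc_h$.

Since $c_h+\kappa_h\le rc_h$, each of $F_{hl}$ and $G_{hl}$ has the form $b-\sum_ja_jy_j$, with integers $b$ and $a_j\ge0$. If $b\le0$, its positive part vanishes on $\{0,1\}^n$ and we discard it. Otherwise we change $a_{j_l}$ to $b$ and take the row $\sum_ja_jy_j\ge b$.

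Write $(\cdot)_+$ for the positive part. The shortfall $(b-\sum_ja_jy_j)_+$ of this row is $x_l(F_{hl})_+$ or $x_l(G_{hl})_+$, respectively. The problem is feasible, and at the characteristic vector of $S$

$$u(S)=\sum_{h=0}^{B-1}D_h,\qquad D_h=\sum_{l=1}^rx_l\big[(F_{hl})_++(G_{hl})_+\big].$$

If $R\subseteq S$, all $x_l$ vanish and $u(S)=0$. Suppose then that $x\ge1$. There are three cases.

If $h<\sigma$, both $F_{hl}$ and $G_{hl}$ are negative, so $D_h=0$.

If $h=\sigma$, then $G_{hl}<0$ and $F_{hl}=c_h(1-\sum_{i<l}x_i)-\kappa_hx$. For the first $l$ with $x_l=1$ this equals $c_h-\kappa_hx>0$, and for all later $l$ it is at most $0$. So $D_h=c_h-\kappa_hx$.

If $h>\sigma$, both functions are nonnegative, and $\lambda_{hl}$ cancels in their sum. So $D_h=x\,c_h[r(2(h-\sigma)-1)+1]$.

For $\sigma\ge B$ only the first case occurs, and $u(S)=0$. For $\sigma<B$ the terms with $h>\sigma$ add up to $\kappa_\sigma x$. Hence $u(S)=(c_\sigma-\kappa_\sigma x)+\kappa_\sigma x=c_\sigma$. ∎

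**Proof of Theorem 2.** i) Applying (3) to an optimal $Y$ shows that each $J$ costs at most $Z$. Let $d_i$ be the shortfall of row $i$ at $S$. Then $u(S)=\sum_id_i$, and $\varrho_j(S)=\sum_i\min\{a_{ij},d_i\}$ for $j\notin S$.

By the choice of $J$, some row with $d_i>0$ has $\sum_{j\in J}\min\{a_{ij},d_i\}\ge d_i$. So each iteration satisfies a new row. It also enlarges $S$. There are thus at most $\min\{m,n\}$ iterations, each with $O(n)$ calls.

ii) Choose $R$ uniformly among the sets of size $r$, and let $P_R$ be the problem of Proposition 4 with unit costs. Its optimum is $r$, and $z_R(N)=u(\emptyset)=c_0$. Put $z_0(S)=c_0-c_{|S|}$, where $c_h=0$ for $h\ge B$.

Then $S$ exposes $R$ exactly when $R\subseteq S$ and $|S|<B$. This holds for every feasible set with fewer than $B$ elements. For fixed $S$ it has probability at most $\binom{B-1}r/\binom nr\le(B/n)^r$. Now apply Proposition 1. ∎

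**Corollary 2.** *Let $m\ge1$ and $p,q\ge2$ be integers. Let $\alpha^*$ be the best performance measure of an algorithm making $O(n^q)$ calls on the problems* (C) *with at most $m$ rows and $z(N)\le p$. Whether or not randomisation is allowed, and even if the constant in $O(n^q)$ depends on $m$ and $p$,*

$$\frac1{2(q+2)}\min\Big\{\frac m{q+1},\ \frac{\log p}{\log(2q+2)}\Big\}\le\alpha^*\le\min\{m,\ 1+\log p\}.$$

**Proof.** For the upper bound, take the better of the knapsack and greedy solutions. For the lower bound, put $r=q+1$ and $B=\lfloor\min\{m/(2r),\ \log p/(2\log(2r))\}\rfloor$. If $B>r$, letting $n\to\infty$ in Theorem 2 ii) gives $\alpha^*\ge B/r$. So in all cases $\alpha^*\ge\max\{1,B/r\}\ge(B+1)/(r+1)$. ∎

The bound can also be used with growing $r$. Take $B=\lfloor n/2\rfloor$ and $r=\lceil\sqrt n\rceil$. The problems have $O(n^{3/2})$ rows and entries of $O(n\log n)$ bits, so the algorithm of [8] solves them within $O(\log n)$ in polynomial time when it is shown the matrix. Through $z$, a performance measure $o(\sqrt n)$ requires $2^{\Omega(\sqrt n)}$ calls.

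Finally we return to set covering. Part i) of Theorem 1 counts distinct rows, while part ii) counts duplicates too. This difference cannot be removed.

**Theorem 3.** *Fix $\alpha\ge1$ and $\varepsilon>0$, and let $m$ be large. Consider the unit cost set covering problems with at most $m^\varepsilon$ columns and at most $m$ distinct rows, each repeated any number of times. Every deterministic algorithm with performance measure $\alpha$ on these problems needs at least $m-1$ calls.*

**Proof.** Take $s,t,k$ as in the proof of Theorem 1 iii). In Proposition 2 choose $w=\Theta(m^{1/t})$ so that $m\eta<1$. Then $kw\le m^\varepsilon$ for large $m$. Put $\Delta=(m!)!$. This is divisible by every nonzero determinant of a 0–1 matrix of order at most $m$.

Suppose that the algorithm makes at most $m-2$ calls on the class. Answer its calls, up to this number, by $\Delta z_0$. Let $\mathscr J$ consist of these calls, the output $X$ if there is one, and $N$. As $|\mathscr J|\le m$, some $R$ is exposed by no member of $\mathscr J$. With one variable for each row $E$ of $P_R$, the system

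$$\sum_{E\colon E\cap S\ne\emptyset}\xi_E=\Delta z_0(S)\quad(S\in\mathscr J),\qquad\xi\ge0$$

has the solution $\xi_E\equiv\Delta$. A basic feasible solution has at most $m$ nonzero entries, and these are integers by Cramer's rule.

For such a solution, form the problem with $\xi_E$ copies of each row $E$. It belongs to the class, is covered by $R$, and gives the same answers. The algorithm must therefore return $X$, and $X$ must be a cover with $|X|\le\alpha k$. But the equations for $X$ and $N$ then give $z_0(X)=z_0(N)$. By Proposition 2 b), $|X|\ge(s+1)(k-t+1)>\alpha k$, a contradiction. ∎

Two finer questions remain open. For deterministic algorithms, with duplicates counted, Theorem 1 places the exponent of $m$ only between $1/\lfloor\alpha\rfloor$ and $3/\lfloor\alpha\rfloor$. We also do not know the exact dependence on $q$ in Corollary 2.
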